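\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bF}{\mathbb F}
\newcommand{\bL}{\mathbb L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\mU}{\mathfrak U}
\newcommand{\hN}{\widehat N}
\newcommand{\hJ}{\widehat J}
\newcommand{\hW}{\widehat W}
\newcommand{\hU}{\widehat{\mathcal U}}
\newcommand{\hR}{\widehat{\mathcal R}}
\newcommand{\lo}{\underline\gamma}
\newcommand{\up}{\overline\gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\rd}{\mathrm d}

\begin{document}

\title[A short proof of the adaptive upper bounds]
{Adaptive estimation of the $\bL_2$-norm of a probability density.
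A short proof of the upper bounds.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the adaptive upper bounds of Cleanthous,
Georgiadis and Lepski for the $\bL_2$-norm of a bounded density in an
anisotropic or isotropic Nikolskii class. Their estimators, tuning
constants and rates are unchanged. The main tool is a Bernstein inequality
for a decoupled $U$-statistic whose row averages are clipped from above.
It follows from one computation of a Laplace transform and needs no
empirical process theory. The oracle inequality behind the adaptive bounds
turns out to require a correction, of order at most $\ln\ln n$, in a narrow
range of bandwidths. We prove the corrected inequality, show by an example
that a correction is necessary, and obtain the uncorrected bound after a
small change of the penalty.
\end{abstract}

\maketitle

\section{Introduction}

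Let $X_1,\ldots,X_n$ be a sample from an unknown density $f$ on $\bR^d$.
The quantity to be estimated is $\|f\|_2$, and an estimator $\widetilde N$
is judged by its risk
\[
\cR^{(q)}[\widetilde N,f]
=\big(\bE\big|\widetilde N-\|f\|_2\big|^q\big)^{1/q},\qquad q\ge1 .
\]

\smallskip\noindent{\bf Minimax and adaptive rates.}
Suppose that $f$ is bounded and has smoothness $\beta_j$ in the
$\bL_{r_j}$-norm along the $j$th axis (see Section~\ref{sec:adapt}). Put
\begin{equation}\label{eq:z}
p_j=\min\Big\{r_j,\frac1{1-1/r_j}\Big\},\qquad
z=\Big(1+\sum_{j=1}^d\frac1{\beta_jp_j}\Big)^{-1}.
\end{equation}
For $\vec r\in[1,2]^d\cup[2,\infty]^d$ the minimax rate is
$n^{-(z\wedge1/2)}$ \citep{GL22a,GL22b}. When $z<1/2$, the lower bounds of
\citet{CGL1} show that adaptation to unknown parameters has a logarithmic
cost. In \citet{CGL2}, cited below as CGL, the same authors construct a
data-driven estimator with rate $(\sqrt{\ln n}/n)^z$ in this regime. All
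our references to CGL concern the arXiv version of May 2024. Earlier
adaptive results for quadratic functionals include \citet{EL},
\citet{Laurent} and \citet{GN}.

We reprove the two main adaptive results of CGL, their Theorems 2 and 5,
in full. They are contained in Theorems \ref{th:aniso} and \ref{th:iso}
below. As in CGL, they are derived from an oracle inequality. That
inequality, their Theorem 1, is not quite true as stated.
Section~\ref{sec:oracle} explains why and gives two repairs. The adaptive
results are unaffected.

\smallskip\noindent{\bf The probabilistic step.}
The difficulty is to bound the deviations of a kernel $U$-statistic with a
very small bandwidth. The inequalities of \citet{GLZ} and \citet{HRB},
which rest on Talagrand's inequality, lose a logarithm here. The only
previous proof known to us is that of CGL. They centre the statistic,
discard its large row averages, correct the bias so created, and apply
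Bernstein's inequality given one half of the sample. They then control the
conditional variance by duality, the Schur test and the inequality of
\citet{Bousquet}. Further moment bounds handle the random penalty and
verify the hypotheses of an abstract selection theorem of \citet{Lepski}.

We replace each row average $g$ by $g\wedge A$. This can only lower the
mean, so neither centring nor bias correction is needed. It is also a
Lipschitz operation, so the exponent in the conditional Laplace bound has
bounded differences and can be integrated directly. Hence we never need
concentration of the conditional variance, only an ordinary second moment.
The selection rule is then analysed deterministically on a single event.

Several ingredients are borrowed. The bias calculation, the choice of
bandwidth and the idea of cutting the rows at a level given by a
Poisson-type tail bound are those of CGL. A similar control of rows is used
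in stochastic geometry; see \citet[Section 3]{LR}. One-sided truncation of
independent sums goes back at least to \citet{FN}. The martingale step is
the leave-one-out argument of \citet{Yu}; see also \citet{McD}. The
comparison of estimators is that of \citet{GL11} and \citet{Lepski}. Our
contribution is to combine clipping with the martingale step in
Theorem~\ref{th:clip}, and to shorten the deductions that follow. No result
of the cited papers is used without proof.

\section{Selection rule and oracle inequality.}\label{sec:rule}

We recall the construction of CGL in lighter notation. Let $n=2m$, $m\ge9$,
$Y_i=X_{m+i}$ and $\ell=\ln m$. Fix $q\ge1$, put $s=12q+2$, and fix a
sequence $\alpha=\alpha_m\to0$ with $1/\ell\le\alpha\le1/3$. We assume
$\|f\|_\infty\le1/\alpha$. Operations on vectors are coordinatewise. Unless
stated otherwise, $C$ denotes constants depending only on $q$, $d$ and the
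kernel.

\subsection{The estimators.}
Let $\cK$ be a bounded even function that vanishes outside $(-t/2,t/2)$ and
has integral $1$. For $h\in(0,\infty)^d$ put
\[
K(x)=\prod_{j=1}^d\cK(x_j),\quad T=2K-K*K,\quad
V_h=\prod_{j=1}^dh_j,\quad v_h=mV_h .
\]
Let $K_h=V_h^{-1}K(\cdot/h)$, $T_h=V_h^{-1}T(\cdot/h)$ and
$\varpi=1\vee\|T\|_1\vee\|T\|_\infty$. Define
\[
\hN_h=\frac1{m^2}\sum_{i,j=1}^mT_h(Y_i-X_j),\qquad
\hJ_h=\frac1{m^2}\sum_{i,j=1}^m|T_h(Y_i-X_j)|.
\]
With $B_h=K_h*f-f$, the symmetry of $K$ gives
\begin{equation}\label{eq:mean}
N_h:=\bE\hN_h=2\langle K_h*f,f\rangle-\|K_h*f\|_2^2=\|f\|_2^2-\|B_h\|_2^2 .
\end{equation}
The bandwidth is selected from the grid
\[
\cH=\big\{h\in\{e^{-1},e^{-2},\ldots,e^{-2\lfloor\ell\rfloor}\}^d:\
mv_h\ge\ell\big\},
\]
assumed nonempty. It is closed under $\vee$ and has at most $(2\ell)^d$
points.

\subsection{The rule.}
The penalty involves the weight
\[
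\gamma(v)=\frac{17\ell}{v|\ln v|}\quad(1/m\le v\le\alpha^2),\qquad
\gamma(v)=\frac{10\ell}{v}\quad(v>\alpha^2).
\]
In the notation of CGL, $\gamma(v_h)=\Upsilon_h(m)/v_h$. This function
decreases on each of the two intervals, but for small $\alpha$ it jumps
upwards at $\alpha^2$. Its nonincreasing envelopes are
\[
\lo(v)=\min\{\gamma(v),\gamma(v\wedge\alpha^2)\},\qquad
\up(v)=\sup_{u\ge v}\gamma(u).
\]
Since $\up(v)=\gamma(v)\vee(10\ell/\alpha^2)$ for $v\le\alpha^2$, we have
\begin{equation}\label{eq:gamma}
\begin{gathered}
1/v\le\lo(v)\le\gamma(v)\le\up(v)\le2\ln(1/\alpha)\,\gamma(v),\\
\up(v)=\gamma(v)\quad\text{unless}\quad v\le\alpha^2<v|\ln v| .
\end{gathered}
\end{equation}

Let $M_h$ be the largest number of the points $X_1/h,\ldots,X_m/h$ that lie
in one of the boxes $\Pi_k=\prod_{j=1}^d((k_j-1)t,(k_j+2)t]$,
$k\in\mathbb Z^d$. Set
\[
\hW_h=\begin{cases}1/\alpha,&v_h<\ell,\\
(256s\ell\vee M_h)/v_h,&v_h\ge\ell,\end{cases}
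\qquad
\kappa_h=\begin{cases}1/\alpha,&v_h<\ell,\\
(256s\ell/v_h)\vee\|f\|_\infty,&v_h\ge\ell.\end{cases}
\]
Put $\e=\varpi s\ell/m$. For $\Gamma\in\{\gamma,\lo\}$ define
\begin{gather*}
\cU_h=4(\e\hJ_h)^{1/2}\big(\hW_h^{1/2}+v_h^{-1/2}\big)
+\e\big(147\hW_h+s\Gamma(v_h)\big),\qquad
\hU_h=\max_{w\in\cH}\cU_{h\vee w},\\
\hR_h=\max_{w\in\cH}\big(|\hN_{h\vee w}-\hN_w|-18\hU_w\big)_+,\qquad
h^*\in\arg\min_{h\in\cH}\big(\hR_h+18\hU_h\big).
\end{gather*}
The estimator of $\|f\|_2$ is $N^*=|\hN_{h^*}|^{1/2}$. The choice
$\Gamma=\gamma$ gives exactly the rule of CGL, which we call the
\emph{original rule}. The choice $\Gamma=\lo$ gives the \emph{monotone
rule}. One proof covers both.

\subsection{Oracle inequality.}\label{sec:oracle}
For any weight $\Gamma$ put
\begin{align*}
\cB_h&=\|B_h\|_2^2+\max_{w\in\cH}\big|\|B_{h\vee w}\|_2^2-\|B_w\|_2^2\big|,\\
\mU_h(\Gamma)&=\|f\|_2(\ell/m)^{1/2}\big(\kappa_h^{1/2}+v_h^{-1/2}\big)
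+(\ell/m)\big(\kappa_h+\Gamma(v_h)\big),\\
\cO_f(\Gamma)&=\min_{h\in\cH}\{\cB_h+\mU_h(\Gamma)\}.
\end{align*}

\begin{theorem}\label{th:oracle}
For every $m\ge9$ and every density with $\|f\|_\infty\le1/\alpha$,
\[
\cR^{(q)}[N^*,f]\le\cR^{(3q)}[N^*,f]
\le C\Big[\frac{\cO}{\|f\|_2}\wedge\sqrt{\cO}\Big],
\]
where $\cO=\cO_f(\up)$ for the original rule, and
$\cO=\cO_f(\lo)\le\cO_f(\gamma)$ for the monotone rule.
\end{theorem}

Theorem 1 of CGL asserts this bound on $\cR^{(q)}$ for the original rule,
with $\cO=\cO_f(\gamma)+\ell^{d/(2q)}m^{-2}$. The monotone rule therefore
attains their bound as stated. For the original rule we obtain their
bound, without the remainder, except that the weight is enlarged in the
window described in \eqref{eq:gamma}. This costs at most a factor
$2\ln(1/\alpha)\le2\ln\ln m$. The proof in CGL (step $3^0$b) uses
$\mU_{h\vee w}(\gamma)\le\mU_h(\gamma)$, which fails across the jump of
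$\gamma$. Some correction is unavoidable.

\begin{proposition}\label{pr:example}
Let $d=1$ and use the original rule, with any $\cK$, $q$ and $(\alpha_m)$
as above. There are densities $f_m$ with $\|f_m\|_\infty\to0$ such that
\[
\cR^{(q)}[N^*,f_m]\ge(1-o(1))\|f_m\|_2,\qquad
\cO_{f_m}(\gamma)+\ell^{1/(2q)}m^{-2}=o(\|f_m\|_2^2).
\]
\end{proposition}

The proof is in Section~\ref{sec:example}. Nothing else depends on it.

\section{Adaptation over Nikolskii classes.}\label{sec:adapt}

\noindent{\bf The classes.}
Write $\Delta_{u,j}f(x)=f(x+u\mathbf e_j)-f(x)$, where $\mathbf e_j$ is the
$j$th basis vector, and fix integers $k_j>\beta_j$. Let
$\bF=\bF(\vec\beta,\vec r,\vec L,Q)$ consist of the densities with
\[
\|f\|_\infty\le Q,\quad\|f\|_{r_j}\le L_j,\quad
\|\Delta_{u,j}^{k_j}f\|_{r_j}\le L_j|u|^{\beta_j}
\qquad(u\in\bR,\ 1\le j\le d).
\]

\noindent{\bf The kernel.}
Fix an integer $b>1$ and a bounded even function $D$ supported in
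$[-1/2,1/2]$ with $\int D=1$. In this section, as in CGL and \citet{KLP},
\[
\cK(y)=\sum_{k=1}^b(-1)^{k+1}\binom bk\frac1kD\Big(\frac yk\Big).
\]
With $z$ from \eqref{eq:z}, put
\[
\mu=\begin{cases}\sqrt\ell/m,&z<1/2,\\ \ell/m,&z\ge1/2,\end{cases}
\qquad\psi_m=\mu^{z\wedge1/2}.
\]

\subsection{Main result in the anisotropic case.}

\begin{theorem}\label{th:aniso}
Let $q\ge1$, $\vec\beta\in(0,b)^d$, $\vec r\in[1,\infty]^d$,
$\vec L\in(0,\infty)^d$ and $Q>0$. For either rule,
\[
\limsup_{m\to\infty}\ \psi_m^{-1}\sup_{f\in\bF}\cR^{(3q)}[N^*,f]<\infty .
\]
\end{theorem}

In the notation of CGL, $1/z=\tau_\varsigma(1)$ if $\vec r\in[2,\infty]^d$,
and $1/z=2-\tau_\varsigma(\infty)$ if $\vec r\in[1,2]^d$. In both cases
$z\wedge1/2$ is their exponent $\mathfrak z^*(\varsigma)$, so
Theorem~\ref{th:aniso} contains their Theorem 2. We make no claim of
optimality for other $\vec r$.

\subsection{Main result in the isotropic case.}
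Let $h^\circ=(m^{-1/d},\ldots,m^{-1/d})$ and
$N^\circ=|\hN_{h^\circ}|^{1/2}$. The final estimator of CGL is
\[
N^{**}=\begin{cases}N^\circ,&|N^*-N^\circ|\le2\ell/\sqrt m,\\
N^*,&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{th:iso}
In the setting of Theorem~\ref{th:aniso}, suppose that $\beta_j$ and $r_j$
do not depend on $j$. Let the rule be tuned with any $q\ge4/3$, for
instance $q=2$ or $q=4$. Then, as $m\to\infty$,
\[
\sup_{f\in\bF}\cR^{(2)}[N^{**},f]=
\begin{cases}O\big((\sqrt\ell/m)^z\big),&z<1/2,\\
O(m^{-1/2}),&z\ge1/2.\end{cases}
\]
\end{theorem}

\section{Upper functions via clipping.}\label{sec:U}

The results of this section are proved in Section~\ref{sec:proofU}. The
first is the key to the paper.

\begin{theorem}\label{th:clip}
Let $(X_1,\ldots,X_m)$ and $(Y,Y_1,\ldots,Y_m)$ be two independent i.i.d.\
families, and let $G$ be a bounded measurable function. Put
\[
g(y)=\frac1m\sum_{j=1}^mG(y,X_j),\quad a(x)=\bE|G(Y,x)|,\quad
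\sigma^2=\bE g(Y)^2+2\,\bE a(X_1)^2 .
\]
If $A>0$ and $a\le A$, then for every $\tau>0$
\[
\bP\Big\{\frac1m\sum_{i=1}^m\big(g(Y_i)\wedge A\big)>
\bE G(Y,X_1)+2\sigma\sqrt{\frac\tau m}+\frac{3A\tau}m\Big\}\le e^{-\tau}.
\]
\end{theorem}

Return to the setting of Section~\ref{sec:rule}. Put $a_h=|T_h|*f$,
$J_h=\bE\hJ_h=\int a_hf$ and $W_h=\varpi^{-1}\sup a_h$. By the
Cauchy--Schwarz and Young inequalities,
\begin{equation}\label{eq:JW}
J_h\le\varpi\|f\|_2^2,\qquad W_h\le\|f\|_\infty\le\kappa_h .
\end{equation}
In the next two statements $h\in\cH$ and $\Gamma\in\{\gamma,\lo\}$.

\begin{proposition}[Non-random upper function]\label{pr:nonrandom}
With probability at least $1-5m^{-s}$,
\[
|\hN_h-N_h|\vee|\hJ_h-J_h|\le\Phi_h:=
2\sqrt{\e J_h(3W_h+1/v_h)}+\e\big(6W_h+s\Gamma(v_h)\big).
\]
\end{proposition}

The function $\Phi_h$ is no larger than the upper function in Theorem 6 of
CGL. The proof uses only that $T$ is even and
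$\|T\|_1\vee\|T\|_\infty\le\varpi$.

\begin{proposition}[Random upper function]\label{pr:random}
With probability at least $1-7m^{-s}$,
\begin{equation}\label{eq:good}
|\hN_h-N_h|\le4\,\cU_h\qquad\text{and}\qquad\cU_h\le C\,\mU_h(\Gamma).
\end{equation}
\end{proposition}

\section{Proofs of the main results.}

\subsection{Proof of Theorem~\ref{th:oracle}.}
Let $\Omega$ be the event that \eqref{eq:good} holds for all $h\in\cH$.
Then $\bP(\Omega^c)\le7(2\ell)^dm^{-s}\le Cm^{-12q}$.

\smallskip
$\mathbf{1^0.}$ Work on $\Omega$ and fix $h\in\cH$. By \eqref{eq:mean},
$|\hN_{h\vee w}-\hN_w|\le\cB_h+8\hU_w$ for all $w\in\cH$, so
$\hR_h\le\cB_h$. Comparing both estimators with $\hN_{h\vee h^*}$ and using
the definition of $h^*$, we get
\[
|\hN_{h^*}-\hN_h|\le(\hR_h+18\hU_{h^*})+(\hR_{h^*}+18\hU_h)
\le2(\hR_h+18\hU_h).
\]
Hence $Z:=\big|\hN_{h^*}-\|f\|_2^2\big|\le3\cB_h+40\hU_h$.

If $w\ge h$, then $v_w\ge v_h$ and $\kappa_w\le256s\kappa_h$. So
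\eqref{eq:good} gives $\hU_h\le C\mU_h(\up)$ for the original rule and
$\hU_h\le C\mU_h(\lo)$ for the monotone rule. Minimizing over $h$ shows
that $Z\le C\cO$ on $\Omega$.

\smallskip
$\mathbf{2^0.}$ We always have $Z\le\varpi m^2+\ell$. Also $\cO\ge m^{-2}$,
by \eqref{eq:gamma} and $v_h\le m$. Therefore
\[
(\bE Z^{3q})^{1/(3q)}\le C\cO+Cm^2\,\bP(\Omega^c)^{1/(3q)}
\le C\cO+Cm^{-2}\le C\cO .
\]
The theorem follows from Jensen's inequality and
\begin{equation}\label{eq:root}
\big||x|^{1/2}-y\big|\le\frac{|x-y^2|}y\wedge|x-y^2|^{1/2},
\qquad x\in\bR,\ y>0 .
\end{equation}
\qed

\subsection{Proof of Theorem~\ref{th:aniso}.}
In this proof and the next, constants may also depend on the parameters of
$\bF$, and $m$ is large. In particular $Q\le1/\alpha$.

\smallskip
$\mathbf{1^0.}$ \emph{Bias in one direction.}
First, $\|\Delta_{u,j}^bf\|_{r_j}\le C|u|^{\beta_j}$. This is clear if
$k_j\le b$. Otherwise we use Marchaud's classical argument. If $S$ is the
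shift by $u\mathbf e_j$, then $\Delta_{2u,j}=(I+S)\Delta_{u,j}$, and
factoring $I-((I+S)/2)^k$ gives
\[
\|\Delta_{u,j}^kf\|_{r_j}\le2^{-k}\|\Delta_{2u,j}^kf\|_{r_j}
+\tfrac k2\|\Delta_{u,j}^{k+1}f\|_{r_j}.
\]
For $k>\beta_j$, iteration over $u,2u,4u,\ldots$ yields a convergent
geometric series and lowers the order from $k+1$ to $k$.

Let $P_{\eta,j}$ be convolution with $\eta^{-1}\cK(\cdot/\eta)$ in the
$j$th variable. By the binomial formula,
\[
\phi:=P_{\eta,j}f-f=(-1)^{b+1}\int D(u)\,\Delta_{\eta u,j}^bf\,\rd u .
\]
Thus $\|\phi\|_{r_j}\le C\eta^{\beta_j}$, while
$\|\phi\|_1+\|\phi\|_\infty\le C$. Interpolate between $\bL_{r_j}$ and
$\bL_\infty$ if $r_j\le2$, and between $\bL_{r_j}$ and $\bL_1$ if $r_j>2$.
In both cases
\begin{equation}\label{eq:one}
\|P_{\eta,j}f-f\|_2\le C\eta^{\beta_jp_j/2}.
\end{equation}

$\mathbf{2^0.}$ \emph{Bias in all directions.}
We have $K_h*f=P_{h_1,1}\cdots P_{h_d,d}f$. The factors commute and have
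norm at most $\|\cK\|_1$ on $\bL_2$. The factors for $h\vee w$ and for $w$
differ only where $w_j<h_j$. Replacing one factor at a time and using
\eqref{eq:one}, we obtain for all $h,w\in(0,\infty)^d$
\begin{equation}\label{eq:bias}
\|B_h\|_2+\|B_{h\vee w}-B_w\|_2\le C\max_jh_j^{\beta_jp_j/2}.
\end{equation}
Since $\|B_w\|_2\le C\|f\|_2$ for every $w$, it follows that
$\cB_h\le C\|f\|_2\max_jh_j^{\beta_jp_j/2}$.

\smallskip
$\mathbf{3^0.}$ \emph{Choice of bandwidth.}
Let $h_j$ be $\mu^{2z/(\beta_jp_j)}$ rounded up to an integer power of $e$.
By \eqref{eq:z}, $\mu^{2-2z}\le V_h\le e^d\mu^{2-2z}$. As $h_j\to0$ and
$h_j\ge V_h\ge m^{2z-2}$, we have $h\in\cH$ for large $m$. By step $2^0$,
$\cB_h\le C\|f\|_2\mu^z\le C\|f\|_2\psi_m$. Write $v=v_h$.

If $z\ge1/2$, then $v\ge m\mu=\ell$. So $\kappa_h+\up(v)\le C$, and
$\ell/m=\psi_m^2$.

If $z<1/2$, then $v\asymp\ell^{1-z}m^{2z-1}$. So $|\ln v|\asymp\ell$ and
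$v|\ln v|\le\ell^{-2}\le\alpha^2$. Hence $\up(v)=\gamma(v)\le C/v$ and
$\kappa_h=1/\alpha\le1/v$. Moreover $\ell/(mv)=\mu^2/V_h\le\psi_m^2$.

In both cases $(\ell/m)(\kappa_h+\up(v))\le C\psi_m^2$. Since
$1/v\le\up(v)$, this gives
\[
\cO_f(\lo)\le\cO_f(\up)\le C\big(\|f\|_2\psi_m+\psi_m^2\big).
\]
Apply Theorem~\ref{th:oracle}, using the first term of the minimum when
$\|f\|_2\ge\psi_m$ and the second otherwise. \qed

\subsection{Proof of Theorem~\ref{th:iso}.}
Let $E^\circ,E^*,E^{**}$ be the absolute errors of $N^\circ,N^*,N^{**}$,
and let $\delta=\ell/\sqrt m$. We always have $E^{**}\le E^*+2\delta$. By
Theorem~\ref{th:aniso}, this settles the case $z<1/2$.

Let $z\ge1/2$, that is, $\beta_jp_j\ge d$. If $N^\circ$ is rejected, then
$E^\circ+E^*>2\delta$, so $E^*\le E^\circ$ or $E^*>\delta$. Consequently,
in all cases,
\[
E^{**}\le E^\circ+(E^*)^2/\delta .
\]
Since $3q\ge4$, Theorem~\ref{th:aniso} bounds the $\bL_2(\bP)$-norm of the
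last term by $C\ell/(m\delta)=Cm^{-1/2}$.

It remains to treat $E^\circ$. By \eqref{eq:bias},
$\|B_{h^\circ}\|_2^2\le C/m$. Take $G(y,x)=T_{h^\circ}(y-x)$ in the
notation of Theorem~\ref{th:clip}. Conditioning on $X_1,\ldots,X_m$ gives
$\operatorname{Var}\hN_{h^\circ}\le\sigma^2/m$. As $v_{h^\circ}=1$, we have
$\sigma^2\le C\|f\|_2^2$ by \eqref{eq:JW} and \eqref{eq:sigma} below. So
the root mean square error of $\hN_{h^\circ}$ is at most
$C(\|f\|_2m^{-1/2}+m^{-1})$. Now \eqref{eq:root} gives
$\bE(E^\circ)^2\le C/m$. \qed

\section{Proofs of the results from Section~\ref{sec:U}.}\label{sec:proofU}

\subsection{Proof of Theorem~\ref{th:clip}.}
We use twice that $e^x\le1+x+x^2$ for $x\le1$. Let $0<\lambda\le1/(3A)$ and
$\varphi(r)=e^{\lambda(r\wedge A)}-1$. Since $e^{1/3}<\sqrt2$, for all real
$r,r'$
\[
\varphi(r)\le\lambda r+\lambda^2r^2,\qquad
|\varphi(r)-\varphi(r')|\le\sqrt2\,\lambda|r-r'| .
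\]
Let $\bE_Y$ denote integration over $Y$ alone, and let $\bE_j$ denote
conditional expectation given $X_1,\ldots,X_j$. Put
$F=m\,\bE_Y\varphi(g(Y))$. Then
\begin{equation}\label{eq:cond}
\begin{gathered}
\bE_m\exp\Big\{\lambda\sum_{i=1}^m\big(g(Y_i)\wedge A\big)\Big\}
=(1+F/m)^m\le e^F,\\
\bE F\le m\lambda\,\bE G(Y,X_1)+m\lambda^2\,\bE g(Y)^2 .
\end{gathered}
\end{equation}

Define $F_j$ like $F$, but with the $j$th summand of $g$ deleted. It does
not depend on $X_j$, and the Lipschitz bound gives
$|F-F_j|\le\sqrt2\lambda a(X_j)$. Put $Z_j=\bE_j(F-F_j)$. Since
$\bE_jF_j=\bE_{j-1}F_j$,
\[
\xi_j:=\bE_jF-\bE_{j-1}F=Z_j-\bE_{j-1}Z_j,\qquad
|Z_j|\le\sqrt2\,\lambda a(X_j)\le\tfrac12 .
\]
Thus $|\xi_j|\le1$ and
$\bE_{j-1}e^{\xi_j}\le1+\bE_{j-1}Z_j^2\le\exp\{2\lambda^2\bE a(X_1)^2\}$.
Successive conditioning gives
$\bE e^{F-\bE F}\le\exp\{2m\lambda^2\bE a(X_1)^2\}$. Together with
\eqref{eq:cond}, this yields
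\[
\bE\exp\Big\{\lambda\sum_{i=1}^m\big(g(Y_i)\wedge A\big)\Big\}
\le\exp\big\{m\lambda\,\bE G(Y,X_1)+m\lambda^2\sigma^2\big\}.
\]
By Markov's inequality, the clipped average exceeds
$\bE G(Y,X_1)+\lambda\sigma^2+\tau/(m\lambda)$ with probability at most
$e^{-\tau}$. Take $1/\lambda=3A+\sigma\sqrt{m/\tau}$. \qed

\subsection{Proof of Proposition~\ref{pr:nonrandom}.}
In this proof and the next we drop the index $h$ from
$v,a,J,W,M,\kappa,\Phi,\hJ,\hW$. If $S$ is a sum of independent
$[0,1]$-valued variables, convexity gives
$\bE e^{\theta S}\le\exp\{(e^\theta-1)\bE S\}$. Hence we have Chernoff's
bound
\begin{equation}\label{eq:chernoff}
\bP\{\theta S>(e^\theta-1)\bE S+\tau\}\le e^{-\tau},
\qquad\theta\in\bR,\ \tau>0 .
\end{equation}
We shall apply Theorem~\ref{th:clip} to the four kernels
$G(y,x)=\pm T_h(y-x)$ and $\pm|T_h(y-x)|$. For each of them
$a=a_h\le\varpi W$ and
$|g(y)|\le\bar g(y):=m^{-1}\sum_j|T_h(y-X_j)|$.

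\smallskip
$\mathbf{1^0.}$ \emph{Second moment.}
For fixed $y$, independence and $|G|\le\varpi/V_h$ give
$\bE g(y)^2\le a(y)^2+\varpi a(y)/v$. Since $\int af=J$,
\begin{equation}\label{eq:sigma}
\sigma^2\le\varpi J(3W+1/v).
\end{equation}
This holds for every $h\in(0,\infty)^d$.

\smallskip
$\mathbf{2^0.}$ \emph{Clipping level.}
Apply \eqref{eq:chernoff} to $S=v\bar g(y)/\varpi$, whose mean is at most
$vW$. For any $y$ and $\theta>0$, with probability at least $1-m^{-s-1}$,
\[
\bar g(y)/\varpi\le\theta^{-1}\big[(e^\theta-1)W+(s+1)\ell/v\big].
\]
For $\theta=1$ the right side is at most $2W+\frac s3\cdot\frac{10\ell}v$.
Next let $v_0=v\wedge\alpha^2$ and $\theta=\frac12|\ln v_0|$. Then
$W\le1/\alpha\le v_0^{-1/2}=e^\theta$, so the right side is at most
\[
\frac{2[1+(s+1)\ell]}{v_0|\ln v_0|}\le\frac s3\,\gamma(v_0).
\]
The smaller of these two bounds is at most $2W+\frac s3\lo(v)$. Put
$A=\varpi(2W+\frac s3\Gamma(v))$. Conditioning on $Y_i$ and summing over
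$i$, we get $\bP\{\max_i\bar g(Y_i)>A\}\le m^{-s}$.

\smallskip
$\mathbf{3^0.}$ Outside this event, clipping at $A$ changes none of the
four statistics. Apply Theorem~\ref{th:clip} to each with $\tau=s\ell$. By
\eqref{eq:sigma}, $2\sigma\sqrt{\tau/m}+3A\tau/m\le\Phi$. \qed

\subsection{Proof of Proposition~\ref{pr:random}.}
$\mathbf{1^0.}$ We claim that, with probability at least $1-2m^{-s}$,
\begin{equation}\label{eq:W}
W/2\le\hW\le C\kappa .
\end{equation}
For $v<\ell$ this follows from \eqref{eq:JW}, so let $v\ge\ell$.

Every translate of $(-t,t)^d$ lies in some box $\Pi_k$. Hence
$vW\le m\max_k\bP\{X_1/h\in\Pi_k\}$. The maximum is attained because these
probabilities are summable. Apply \eqref{eq:chernoff} with $\theta=-1$ to
the count in a maximizing box. With probability at least $1-m^{-s}$,
\[
(1-e^{-1})vW\le M+s\ell\le\tfrac{257}{256}v\hW,
\]
which gives the first inequality in \eqref{eq:W}.

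Any two points in one box are within sup-distance $3t$. Given $X_j$, the
number of other points $X_i/h$ within that distance of $X_j/h$ is binomial
with mean at most $(6t)^dv\|f\|_\infty$. Apply \eqref{eq:chernoff} with
$\theta=1$ and sum over $j$. With probability at least $1-m^{-s}$,
\[
M\le1+2(6t)^dv\|f\|_\infty+(s+1)\ell\le Cv\kappa,
\]
which gives the second inequality.

\smallskip
$\mathbf{2^0.}$ Assume \eqref{eq:W} and the conclusion of
Proposition~\ref{pr:nonrandom}. Write $\Phi=2\sqrt{\rho J}+\nu$, where
$\rho=\e(3W+1/v)$ and $\nu=\e(6W+s\Gamma(v))\ge2\rho$. Since
$J\le\hJ+\Phi$,
\[
\Phi\le2(\rho\hJ)^{1/2}+2(\rho\Phi)^{1/2}+\nu
\le2(\rho\hJ)^{1/2}+\Phi/2+2\nu .
\]
Using $W\le2\hW$, we conclude that
$|\hN_h-N_h|\le\Phi\le4[(\rho\hJ)^{1/2}+\nu]\le4\,\cU_h$.

For the second assertion put $\zeta=\e(\kappa+\Gamma(v))$. By
\eqref{eq:JW}, $\hJ\le J+\Phi\le2J+2\nu\le C(\|f\|_2^2+\zeta)$. Since
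$\hW\le C\kappa$ and $\e(\kappa+1/v)\le\zeta$,
\[
\cU_h\le C\big(\|f\|_2+\sqrt\zeta\big)\sqrt{\e(\kappa+1/v)}+C\zeta
\le C\,\mU_h(\Gamma).
\]
\qed

\section{Proof of Proposition~\ref{pr:example}.}\label{sec:example}

Let $m$ be large, and put
\[
R=\ln^{1/3}(1/\alpha),\qquad\eta=\alpha^2/m,\qquad
\Lambda=\ell^2/(m\alpha^2).
\]
Then $R\to\infty$ and $R^3\le\ln\ell$. Let $f=f_m$ be the uniform density
on a union of $\lceil R/(\Lambda\eta)\rceil$ intervals of length $R\eta$,
at mutual distances greater than $t$. Its height
$H=\|f\|_\infty=\|f\|_2^2$ satisfies $H\sim\Lambda/R^2$. In particular
$H\to0$ and $H\ge\ell^2/m$. For $w\in\cH$ distinct intervals do not
interact, so
\[
N_w=H\int T(u)\Big(1-\frac{w|u|}{R\eta}\Big)_+\rd u .
\]
Since $\int T=1$, this and \eqref{eq:mean} give
\begin{equation}\label{eq:ex}
\|B_w\|_2^2\le\frac{CHw}{R\eta},\qquad
|N_w|\le\varpi H\min\{1,R\eta/w\}\le\frac{C\Lambda}R\min\{1,\eta/w\}.
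\end{equation}

$\mathbf{1^0.}$ \emph{The oracle risk is small.}
Take the grid point $h\in(\eta/e,\eta]$. Only $w<h$ contributes to the
maximum in $\cB_h$, so $\cB_h\le CH/R$. As $\alpha^2/e<v_h\le\alpha^2$,
\[
\mU_h(\gamma)\le C\big(\sqrt{H\Lambda/\ell}+\Lambda/R^3\big)
\le CH\big(R/\sqrt\ell+1/R\big)=o(H).
\]
Also $\ell^{1/(2q)}m^{-2}=o(H)$. This proves the second assertion.

\smallskip
$\mathbf{2^0.}$ \emph{The rule oversmooths.}
For every $w\in\cH$ we have $\hU_w\ge\Lambda\min\{1,\eta/w\}$. To see this,
keep only the term of the penalty containing $\gamma$. Evaluate it at $w$
if $w>\eta$, and at the grid point in $(\eta,e\eta]$ otherwise. By
\eqref{eq:ex}, $|N_w|\le\hU_w$ for all $w$ once $m$ is large.

On the event $\Omega$ from the proof of Theorem~\ref{th:oracle} we
therefore have $|\hN_w|\le5\hU_w$ for all $w$. Since $\hU_w$ is
nonincreasing in $w$, every $\hR_w$ vanishes, and $h^*$ minimizes $\hU_w$.
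Hence
\[
|\hN_{h^*}|\le5\hU_{h^*}=5\,\cU_{1/e}\le C\,\mU_{1/e}(\gamma)
\le CH\sqrt{\ell/m}=o(H),
\]
where we used $\kappa_{1/e}+\gamma(m/e)\le CH$. Thus $N^*=o(\|f\|_2)$
uniformly on $\Omega$. As $\bP(\Omega)\to1$, the first assertion follows.
\qed

\end{document}
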